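# Minimax rates in a partially linear model on a grid depend on the arithmetic of the directions of smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Difference estimators for the multivariate partially linear model work along the diagonal of the design grid, and use the smoothness of the functional component in that direction only. We ask what can be achieved when the function is smooth in other directions. For periodic, arbitrarily rotated anisotropic Lipschitz balls, with Gaussian errors and bounded covariates, we determine up to constants the minimax risk of the linear coefficient, the $L_2$ risk of the functional component, and the risk at every point. The rates are governed by Diophantine approximation, and the diagonal can be a best direction for the coefficient and a worst one for the function. We also find the $L_2$ rate, and the rate for the coefficient up to a logarithm, when the rotation is only known to lie in a given set. On a grid, ambiguity between just two directions can cost a power of the sample size. Under a random design with density bounded above and below, the $L_2$ rate is unaffected by the rotation, known or not.

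*Key words and phrases:* Partially linear model, difference estimator, minimax rate, anisotropic smoothness, aliasing, Diophantine exponent.

## 1. Introduction

Data collected on a grid often have a spatial trend that changes slowly in some directions and quickly in others. Those directions come from the phenomenon under study and need not be aligned with the grid. We examine how the alignment affects estimation in the partially linear model

$$Y_{\mathbf i}=a+X_{\mathbf i}'\beta+f(U_{\mathbf i})+\varepsilon_{\mathbf i},\qquad \int_{[0,1]^q}f=0, \tag{1.1}$$

where $X_{\mathbf i}\in\mathbb R^p$ and $U_{\mathbf i}\in[0,1]^q$. In the fixed design case, $U_{\mathbf i}=\mathbf i/m$ for $\mathbf i\in\{1,\dots,m\}^q$, and $n=m^q$.

Wang, Brown and Cai (2011) analyzed this model by differencing when $q=1$. For $q>1$, Brown, Levine and Wang (2014) estimate $\beta$ from differences along $(1,\dots,1)$ and then smooth the residuals. Levine (2015) gives $n^{-\alpha/(2\alpha+q)}$ as the minimax rate for $f$ over an isotropic Lipschitz ball. That rate is the same at a point and in $L_2$, and the same for fixed and random designs. The bias of a diagonal difference, however, involves only the behavior of $f$ along diagonal lines. What, then, are the minimax rates if $f$ is smooth along the diagonal and rough across it, and do they change if the diagonal is replaced by another direction?

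For smoothness $\alpha_j$ along the $j$th axis, the classical rate is $n^{-s/(2s+1)}$ with $1/s=\sum_j1/\alpha_j$; see Barron, Birgé and Massart (1999). Unknown rotations were studied by Lepski and Rebelles (2020) for densities and by Heo and Jeong (2026) for tree priors. Serdyukova (2026) obtains pointwise lower bounds in which an unknown orientation costs a logarithm. For axis-aligned additive models, Abramovich and Lahav (2015) show that a lattice can improve the rate at the design points. Diophantine effects are known in line fitting (Hall and Raimondo, 1997) and in deconvolution (Johnstone and Raimondo, 2004). We know of no work that determines how regression rates on a grid depend on the orientation of a smoothness class.

We do so for every orientation, assuming a periodic $f$, Gaussian errors, and bounded covariates whose laws may vary with the location. As an example, let $q=2$, and let $f$ be Lipschitz in one direction and Hölder of order $1/4$ across it. At a fixed noise level, the minimax root mean squared errors have the following orders.

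| Smooth direction | $\beta$ | $f$ in $L_2$ | $a+f$ at a grid node |
|---|---|---|---|
| diagonal | $n^{-1/2}$ | $n^{-1/8}$ | $n^{-1/6}$ |
| slope $\sqrt2$ | $n^{-1/5}$ | $n^{-1/7}$ | $n^{-1/7}$ |

If the slope is only known to be $\pm\sqrt2$, the $L_2$ rate deteriorates to $n^{-1/8}$. Under a uniform random design it is $n^{-1/7}$ in all three cases.

Our estimators keep the two-stage form described above, with the diagonal replaced by a lattice vector adapted to the smoothness. Section 2 treats the grid. Its main technical step is a pointwise sampling inequality with no logarithmic loss, Lemma 2.5. Section 3 gives the random design benchmark.

## 2. Optimal rates for the deterministic design

Fix $\alpha_1,\dots,\alpha_q>0$ and $M\ge1$, and put

$$1/s=\sum_j1/\alpha_j,\qquad \ell_j=\lceil\alpha_j\rceil-1,\qquad \gamma=1+\sum_j\ell_j .$$

A *frame* is an orthonormal basis $V=(v_1,\dots,v_q)$. The ball $\Lambda_V$ consists of the $\mathbb Z^q$-periodic functions $f$ of integral zero with the following property. For all $u$ and $j$, the derivatives of $t\mapsto f(u+tv_j)$ of orders $0,\dots,\ell_j$ are bounded by $M$, and the last one is Hölder of order $\alpha_j-\ell_j$ with constant $M$. Periodicity removes boundary effects, which we do not study. For a nonempty set $\mathcal V$ of frames, let $\Lambda_{\mathcal V}=\bigcup_{V\in\mathcal V}\Lambda_V$.

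We assume the following in (1.1).

- The parameters satisfy $|a|\le M$, $\|\beta\|\le M$ and $f\in\Lambda_{\mathcal V}$.
- The $X_{\mathbf i}$ are independent, take values in $[-1,1]^p$, and have covariance at least $\lambda I_p$ for a fixed $\lambda\in(0,1/2]$. Their laws are otherwise unknown and may depend on $\mathbf i$.
- The errors are i.i.d. $N(0,\sigma^2)$ and independent of the covariates. The level $\sigma$ is known, and $n^{-\theta}\le\sigma\le M$ for a fixed $\theta\in(0,s)$.

Write $g=a+f$. The minimax root mean squared errors over this model are denoted by $\mathcal R_n(\beta)$, $\mathcal R_n(f)$ for the $L_2[0,1]^q$ loss, and $\mathcal R_n(f(x))$, $\mathcal R_n(g(x))$ at a point $x$. Constants $c,C$, including those in $\lesssim$ and $\asymp$, depend only on $p,q,(\alpha_j),M,\lambda,\theta$. Statements hold for $m$ above a threshold depending on the same quantities. In particular, they are uniform in $\mathcal V$ and $x$.

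The grid extends to the lattice $L=m^{-1}\mathbb Z^q$, whose dual is $L^*=m\mathbb Z^q$. We extend the data periodically to $L$. Define

$$[y]_V=\max_j|y\cdot v_j|^{\alpha_j},\qquad B_t=B_t(V)=\{y:[y]_V\le t\},\qquad N(t)=\#(L\cap B_t).$$

Let $\langle z\rangle$ be the distance from $z$ to the nearest integer. The rates will be expressed through $r_n=(\sigma^2/n)^{s/(2s+1)}$ and

$$\delta_V=\min_{b\in L\setminus0}[b]_V,\qquad \kappa_V=\max_{k\in L^*\setminus0}\frac1{[k]_V},$$

$$e_V(x)=\max_{k\in L^*\setminus0}\frac{\langle k\cdot x\rangle}{[k]_V},\qquad \tau_V=\inf\{t>0:t^2N(t)\ge\sigma^2\}.$$

For a set of frames, put $\delta_{\mathcal V}=\sup_{V\in\mathcal V}\delta_V$ and

$$\kappa_{\mathcal V}=\sup\Big\{\frac1{\max([\xi]_V,[k-\xi]_{V'})}:\ V,V'\in\mathcal V,\ k\in L^*\setminus0,\ \xi\in\mathbb R^q\Big\}.$$

Since $[y+y']_V\lesssim[y]_V+[y']_V$, we have $\kappa_{\{V\}}\asymp\kappa_V$. Since one of $\xi$ and $k-\xi$ has length at least $m/2$, we have $\kappa_{\mathcal V}\lesssim m^{-\min\alpha_j}$.

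A translate of $\frac12B_t$ contains at most $N(t)$ points of $L$, because their differences lie in $B_t$. On average it contains $nt^{1/s}$ points. Hence $N(t)\ge nt^{1/s}$, and a translate of $B_t$ contains at most $2^qN(t)$ points. Together with the bounds on $\sigma$, this gives

$$\delta_V\le n^{-s}\le r_n,\qquad \tau_V\le r_n=o(\sigma),\qquad \sigma\sqrt{\log n/n}\lesssim r_n. \tag{2.1}$$

We also use the map $A_ty=(t^{-1/\alpha_j}\,y\cdot v_j)_{j\le q}$, the Euclidean norm $\|y\|_t=\|A_ty\|$, and its dual norm $\|\cdot\|_t^*$. Note that $\|k\|_t^*\le1$ implies $[k]_V\le1/t$.

We need one result from the geometry of numbers. It goes back to Khintchine, and we quote it in the form given by Håstad (1988).

**Lemma 2.1.** *Let $\Gamma$ be a full-rank lattice in a Euclidean space of dimension between $1$ and $q$, and let $\Gamma^*$ be its dual. For every point $x$ there is a nonzero $k\in\Gamma^*$ with $\operatorname{dist}(x,\Gamma)\le C_q\langle k\cdot x\rangle/\|k\|$. The constant $C_q$ depends only on $q$.*

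The lemma has two consequences.

(T1) If $\Gamma^*$ has no nonzero vector of length at most $1$, then the covering radius $\sup_x\operatorname{dist}(x,\Gamma)$ is at most $C_q$.

(T2) If $\operatorname{dist}(x,\Gamma)>C_q$, then some $k\in\Gamma^*$ has $\|k\|\le1/2$ and $\langle k\cdot x\rangle\ge1/4$. To see this, multiply the vector in the lemma by $\lfloor1/(2\langle k\cdot x\rangle)\rfloor$.

The next lemma collects standard approximation facts. Until the end of its proof, and in every later use of it, polynomials have total degree less than $\gamma$.

**Lemma 2.2.**

1. *For $f\in\Lambda_V$, $x\in\mathbb R^q$ and $T,\rho>0$, some polynomial $P$ satisfies $|f-P|\le C_\rho T$ on $x+\rho B_T$.*
2. *Let a lattice $\Gamma$ have covering radius at most $\mu$ in a Euclidean space of dimension at most $q$. There is a set $S\subset\Gamma$ of at most $\gamma^q$ points, of norm at most $C_\mu$, such that $\sup_{\|y\|\le\rho}|P(y)|\le C_{\mu,\rho}\max_S|P|$ for all polynomials $P$.*
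3. *For $t\le1$, the set $\Lambda_{\mathcal V}$ contains a $t$-net in the supremum norm with at most $\exp(Ct^{-1/s})$ elements.*

*Proof.* 1. Let $I_j$ be Lagrange interpolation of degree $\ell_j$ in the $j$th frame coordinate, at equispaced nodes of the box. These operators are bounded in the supremum norm, and Taylor's formula gives $|f-I_jf|\le C_\rho T$. Take $P=I_1\cdots I_qf$ and telescope.

2. Let $(o_j)$ be an orthonormal basis, and choose $b_j\in\Gamma$ within $\mu$ of $2q\mu o_j$. The matrix with columns $b_j/(2q\mu)$ is within $1/2$ of the identity in operator norm. Apply tensor Lagrange interpolation on $S=\{\sum_jl_jb_j:0\le l_j<\gamma\}$.

3. Let $T_l=2^{-l}$, and take a $T_l^{1/\min\alpha_j}$-net of all frames, of size at most $CT_l^{-C}$. If $V'$ is the net element closest to $V$, then $B_{T_l}(V')\subset CB_{T_l}(V)$. Tile space with translates of $B_{T_l}(V')$. By part 1, $f$ has a piecewise polynomial approximation $f_l$ on the unit cube with error $CT_l$.

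Put $f_{-1}=0$. Then $f_l-f_{l-1}$ has norm at most $CT_l$, and lies in one of $CT_l^{-C}$ spaces of dimension at most $CT_l^{-1/s}$. For $l\le J$, discretize this increment to accuracy $2^{l-J}T_J$. The total error is $O(T_J)$, and the logarithm of the number of choices is at most
$$C\sum_{l\le J}T_l^{-1/s}(1+J-l)\lesssim T_J^{-1/s}.$$
Choose $T_J$ a small multiple of $t$, and move the centers into $\Lambda_{\mathcal V}$. □

Write $\Delta_bf=f(\cdot+b)-f$. Since $\Delta_b^\gamma$ annihilates these polynomials, part 1 gives

$$|\Delta_b^\gamma f|\le C[b]_V\qquad(f\in\Lambda_V). \tag{2.2}$$

The lower bounds use two kinds of test functions, for small $t$.

- *Bumps.* Fix a smooth $K$ supported in $(-1,1)^q$, with $K(0)=1$ and $\int K=0$. Let $\Phi_{x,t}$ be the periodization of $tK(A_t(u-x))$. A combination of such bumps with disjoint supports and coefficients in $[-c,c]$ belongs to $\Lambda_V$.
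- *Waves.* If $\xi\in\mathbb Z^q\setminus0$ and $[\xi]_V\lesssim1/t$, then $ct\cos(2\pi\xi\cdot u+\phi)$ belongs to $\Lambda_V$.

In both cases the derivative of order $l\le\ell_j+1$ along $v_j$ is $O(ct^{1-l/\alpha_j})$, which gives membership for small $c$.

We begin with the linear component.

**Theorem 2.3.** *For every set $\mathcal V$ of frames,*

$$\frac\sigma{\sqrt n}+\delta_{\mathcal V}\ \lesssim\ \mathcal R_n(\beta)\ \lesssim\ \sigma\sqrt{\frac{\log(1+\min(|\mathcal V|,n))}{n}}+\delta_{\mathcal V}.$$

*In particular, $\mathcal R_n(\beta)\asymp\sigma n^{-1/2}+\delta_V$ for a known frame $V$.*

The selection rule below follows the idea of Goldenshluger and Lepski (2009). The lower bound adapts the moment matching device used by Cai, Levine and Wang (2009).

*Proof.* 1. *Upper bound.* For each $V\in\mathcal V$, choose $b_V\in L\setminus0$ attaining $\delta_V$. By (2.1) these vectors tend to zero uniformly, so they form a set $\mathcal B$ of size at most $\min(|\mathcal V|,n)$. For $b,b'\in\mathcal B$, let $D=\Delta_b^\gamma\Delta_{b'}^\gamma$. Let $\hat\beta_{b,b'}=\hat\beta_{b',b}$ be the least squares coefficient of $DY$ on $DX$.

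The operator $D$ has at most $(\gamma+1)^2$ coefficients. They are bounded integers, not all zero, attached to shifts that are distinct modulo $\mathbb Z^q$. Thus $G=n^{-1}(DX)'DX$ has expectation at least $\lambda I_p$, and changing one $X_{\mathbf i}$ changes $G$ by $O(1/n)$. By the bounded differences inequality, all these matrices are at least $\lambda I_p/2$, except on an event of probability at most $Cn^2e^{-cn}$. On that event set $\hat\beta=0$, which contributes negligibly to the risk. Otherwise,

$$\hat\beta_{b,b'}-\beta=G^{-1}n^{-1}(DX)'(Df+D\varepsilon).$$

Given the covariates, the noise term is Gaussian with covariance at most $C\sigma^2I_p/n$. If $f\in\Lambda_V$ and $b=b_V$, the other term is $O(\delta_V)$ by (2.2). Hence $Z=\max_{b'}\|\hat\beta_{b_V,b'}-\beta\|$ has conditional second moment at most $C\delta_V^2+C\sigma^2\log(1+|\mathcal B|)/n$.

Let $\hat b$ minimize $\max_{b'}\|\hat\beta_{b,b'}-\hat\beta_{b,b}\|$, and set $\hat\beta=\hat\beta_{\hat b,\hat b}$. The criterion is at most $2Z$ at $b_V$. Therefore
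$$\|\hat\beta-\beta\|\le\|\hat\beta_{\hat b,\hat b}-\hat\beta_{\hat b,b_V}\|+Z\le3Z.$$

2. *Lower bound.* The term $\sigma/\sqrt n$ is the parametric two-point bound. For the other term, fix $V\in\mathcal V$ and take $t\asymp\delta_V$ small enough that the boxes $U_{\mathbf i}+B_t$ are disjoint. The bumps then provide a number $h\asymp\delta_V$ such that, for any $\eta_{\mathbf i}\in[-1,1]$, some $f\in\Lambda_V$ has $f(U_{\mathbf i})=h\eta_{\mathbf i}$. Since $h/\sigma\lesssim n^{\theta-s}$, we may fix an integer $J$ with $n(h/\sigma)^{J+1}\to0$.

For $\zeta\in(0,1)$, let $p_\pm$ be the polynomials of degree at most $J$ determined by

$$\int_{-1}^1y^l(1+p_\pm(y))\,dy=\int_{-1}^1(y\pm\zeta)^l\,dy,\qquad0\le l\le J.$$

They tend to zero with $\zeta$. Fix $\zeta$ so that $|p_\pm|\le1/4$ on $[-1,1]$.

Let all coordinates of the covariates be independent random signs, and set $a=\beta_2=\dots=\beta_p=0$. Generate the $\eta_{\mathbf i}$, independently over $\mathbf i$, in one of two ways.

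- Take $\beta_1=h\zeta$, with $\eta_{\mathbf i}$ uniform on $[-1,1]$ and independent of $X_{\mathbf i}$.
- Take $\beta_1=0$, with $\eta_{\mathbf i}$ having density $(1+p_\pm)/2$ when the first coordinate $X^1_{\mathbf i}$ equals $\pm1$.

Conditionally on $\eta$, the function $f$ is fixed, the covariates are independent, and $P(X^1_{\mathbf i}=1\mid\eta)\in[3/8,5/8]$. Both constructions are therefore mixtures of members of our model.

In each mixture the observations are i.i.d. Given $X_{\mathbf i}$, the law of $Y_{\mathbf i}$ is $N(0,\sigma^2)$ convolved with a law on $[-2h,2h]$, whose first $J$ moments are the same in the two constructions. Taylor expansion of the Gaussian density in $L_1$ bounds the total variation distance between the samples by $Cn(h/\sigma)^{J+1}\to0$. Le Cam's inequality gives $\mathcal R_n(\beta)\gtrsim h\zeta\asymp\delta_V$. □

Short vectors of $L$ thus help in estimating $\beta$. The next theorem shows that short vectors of $L^*$ obstruct the estimation of $f$.

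**Theorem 2.4.** *For every set $\mathcal V$ of frames, $\mathcal R_n(f)\asymp r_n+\kappa_{\mathcal V}$.*

*Proof.* 1. *Error on the grid.* Form the residuals $R_{\mathbf i}=Y_{\mathbf i}-X_{\mathbf i}'\hat\beta$. By Lemma 2.2, the admissible functions $g$ have an $r_n$-net $\mathcal N$ of admissible functions, with $\log|\mathcal N|\lesssim r_n^{-1/s}$. Let $\hat g=\hat a+\hat f$ minimize $\|R-\cdot\|_n$ over $\mathcal N$, where $\|\cdot\|_n$ is the root mean square over the grid. Let $g_0\in\mathcal N$ be within $r_n$ of $g$.

The inequality $\|R-\hat g\|_n\le\|R-g_0\|_n$ implies

$$\|\hat g-g_0\|_n\le2r_n+C\|\hat\beta-\beta\|+2Z,$$

where $Z$ is the maximum of at most $|\mathcal N|$ absolute values of $N(0,\sigma^2/n)$ variables. Theorem 2.3 and (2.1) give $\mathbb E\|\hat g-g\|_n^2\lesssim r_n^2$.

2. *Error off the grid.* Suppose that $f\in\Lambda_V$ and $\hat f\in\Lambda_{V'}$. Put $\psi=\hat g-g$ and $t=2\kappa_{\mathcal V}$. Use the Euclidean norm whose square is the sum of the squares of the norms $\|\cdot\|_t$ for $V$ and for $V'$.

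A vector $k$ of dual norm at most $1$ splits as $\xi+\xi'$, with each summand in the corresponding dual unit ball. Hence $[\xi]_V\le1/t$ and $[\xi']_{V'}\le1/t$. By the definition of $\kappa_{\mathcal V}$, no nonzero $k\in L^*$ splits in this way. By (T1), the Voronoi cell $Q$ of $L$, which has volume $1/n$, lies in a ball of radius $C_q$.

On any ball of bounded radius, $\psi$ is within $Ct$ of a polynomial. Part 2 of Lemma 2.2 therefore gives

$$\sup_{z+Q}|\psi|\lesssim t+\max_{w\in S}|\psi(z+w)|\qquad(z\in L).$$

Square and sum over the grid to obtain $\|\psi\|_2\lesssim t+\|\psi\|_n$. Since $\|\psi\|_2^2=|\hat a-a|^2+\|\hat f-f\|_2^2$, both $a$ and $f$ are estimated at the rate $r_n+\kappa_{\mathcal V}$.

3. *The lower bound $r_n$.* Put $t=r_n$, and place $J\asymp t^{-1/s}$ disjoint translates $x_l+B_t$ in the unit cube. Consider the functions $c\sum_lw_l\Phi_{x_l,t}$ with $w\in\{0,1\}^J$. The Varshamov–Gilbert lemma selects at least $2^{J/8}$ of them, including zero, at mutual $L_2$ distances of order $ct$. Their Kullback–Leibler divergences from $f=0$ are at most $Cc^2nt^2/\sigma^2\le Cc^2J$. For small $c$, Theorem 2.5 of Tsybakov (2009) gives $\mathcal R_n(f)\gtrsim r_n$.

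4. *The lower bound $\kappa_{\mathcal V}$.* We use a pair of aliased frequencies, a device familiar from lattice sampling; see Byrenheid, Kämmerer, Ullrich and Volkmer (2017). Put $t=\kappa_{\mathcal V}$, and choose $V,V',k,\xi$ attaining at least half of the supremum. Round $\xi$ to $\mathbb Z^q$ and put $\xi'=\xi-k$. Then $[\xi]_V\lesssim1/t$ and $[\xi']_{V'}\lesssim1/t$.

The functions $ct\cos(2\pi\xi\cdot u+\phi)$ and $ct\cos(2\pi\xi'\cdot u+\phi)$ are admissible choices of $g$, a zero frequency being a pure intercept. They coincide on $L$, so they generate the same law. Since $\xi\ne\xi'$, the squared $L_2$ distance between their centered versions has average at least $c^2t^2/2$ over $\phi$. Some $\phi$ therefore gives the bound. □

At a single point, the error of interpolation from the grid can be much smaller than $\kappa_V$. The next lemma shows that it is controlled by the waves that vanish on the grid.

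**Lemma 2.5.** *If $g=a+f$ with $f\in\Lambda_V$, then for every $x$,*

$$|g(x)|\le C\max_L|g|+Ce_V(x).$$

*Proof.* Write $e=e_V(x)$. If $e=0$, then $x\in L$ and the claim is trivial. Otherwise put $t=\max_L|g|+5e$. If the $\|\cdot\|_t$-distance from $x$ to $L$ exceeded $C_q$, then (T2) would give $e\ge t/4$, which is false. After translating by a lattice vector, we may therefore assume that $\|x\|_t\le C_q$. Coordinates $y_j$ and derivatives $\partial_j$ below refer to the frame.

1. *Choice of scales.* Let $W(T)$ be the span of $\{z\in L:\|z\|_T\le1\}$. These spaces increase to $\mathbb R^q$ with $T$. Put $H=(q+1)^{\max\alpha_j}$, so that $\|y\|_{HT}\le\|y\|_T/(q+1)$.

From the sequence $t,Ht,H^2t,\dots$, discard the at most $q$ values $T$ with $W(T)\ne W(HT)$, and also a bounded number of initial values. The remaining scales $T_1<T_2<\cdots$ satisfy

$$t\le T_1\le Ct,\qquad H\le T_{l+1}/T_l\le H^{q+1},\qquad \|x\|_{T_l}\le\min\Big(\frac1{6C_q},\frac1{2\sqrt q}\Big).$$

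Write $W_l=W(T_l)$, and let $J$ be the first index with $W_J=\mathbb R^q$. In the norm $\|\cdot\|_{T_l}$, the lattice $L\cap W_l$ has covering radius at most $q/2$ in $W_l$.

2. *The distance from $x$ to $W_l$.* Let $d_l$ be this distance in the norm $\|\cdot\|_{T_l}$. We claim that

$$T_ld_l\le Ce\qquad(l<J). \tag{2.3}$$

A point of $L$ within distance $1$ of $W_l$ can be reduced modulo $L\cap W_l$ to have norm at most $1+q/2$. It then belongs to $W(HT_l)=W_l$. So the projection of $L$ on the orthogonal complement of $W_l$ is a lattice with no nonzero vector of length at most $1$. Its dual is $L^*\cap W_l^0$, where $W_l^0$ is the annihilator of $W_l$. By (T1), this dual has covering radius at most $C_q$ in $W_l^0$.

The number $d_l$ is the maximum of $\xi\cdot x$ over the dual unit ball of $W_l^0$. Take a maximizer $\xi$ of norm one, and choose $k\in L^*\cap W_l^0$ within $C_q$ of $2C_q\xi$. Then $0<\|k\|_{T_l}^*\le3C_q$ and $C_qd_l\le k\cdot x\le1/2$. Consequently
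$$C_qd_l\le\langle k\cdot x\rangle\le e[k]_V\le Ce/T_l,$$
which is (2.3).

3. *Polynomials vanishing on $W_l$.* Approximate $g$ within $CT_l$ by a polynomial $P$ on a large fixed multiple of $B_{T_l}$. At the lattice points of that region, $|P|\le t+CT_l\le CT_l$. By part 2 of Lemma 2.2, the same bound holds on $\{y\in W_l:\|y\|_{T_l}\le\sqrt q\}$.

Let $\Pi_l$ be the $\|\cdot\|_{T_l}$-orthogonal projection on $W_l$, and put $P_l=P-P\circ\Pi_l$. Then $P_l$ vanishes on $W_l$, we have $|g-P_l|\le CT_l$ on $B_{T_l}$, and $P_J=0$. We claim that for $l\le l'<J$,

$$|\partial_j(P_l-P_{l'+1})|\le C\big(T_l^{1-1/\alpha_j}+T_{l'}^{1-1/\alpha_j}\big)\quad\text{on }B_{T_l}. \tag{2.4}$$

Markov's inequality for polynomials gives $|\partial_j(P_i-P_{i+1})|\le CT_i^{1-1/\alpha_j}$ on $B_{T_i}$. If $\alpha_j\ne1$, summing a geometric series proves (2.4). If $\alpha_j=1$, then $g$, and hence $P_i$, oscillates by $O(T_i)$ on each segment of $B_{T_i}$ parallel to $v_j$. These segments have length $2T_i$, so $|\partial_jP_i|\le C$ on $B_{T_i}$. This again proves (2.4).

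4. *Summation.* For $l<J$, let $y^l$ minimize $\sum_j|y_j|T_l^{-1/\alpha_j}$ over $x+W_l$, and have smallest support among the minimizers. By (2.3),

$$\sum_j|y_j^l|\,T_l^{1-1/\alpha_j}\le Ce. \tag{2.5}$$

No nonzero $w\in W_l$ is supported within the support of $y^l$. Otherwise the objective would be locally affine along $y^l+\mathbb Rw$, hence locally constant, and we could move along that line until a coordinate vanished. Thus $W_l$ and the support determine $y^l$. It follows that the label $(W_l,y^l)$ takes at most $q2^q$ values.

Given $l$, let $l'$ be the last index with the same label. The polynomial $P_l-P_{l'+1}$ vanishes at $x-y^l\in W_l$. Both $x$ and $x-y^l$ lie in $B_{T_l}$, because the objective is at most $1/2$ at $x$ and at $y^l$. Combining (2.4) with (2.5) at both $l$ and $l'$ gives

$$|P_l(x)-P_{l'+1}(x)|\le Ce.$$

Start at $l=1$ and repeatedly replace $l$ by $l'+1$. No label is used twice, so we reach $J$ in at most $q2^q$ steps. Hence $|P_1(x)|\le Ce$, and $|g(x)|\le CT_1+Ce\le Ct$. □

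**Theorem 2.6.** *Let the frame $V$ be known. For every $x\in[0,1]^q$,*

$$\mathcal R_n(g(x))\asymp\tau_V+e_V(x),\qquad \mathcal R_n(f(x))\asymp r_n+\kappa_V.$$

*Proof.* 1. *Upper bounds.* Put $t=2\tau_V$. By (2.1), $1<\sigma^2/t^2\le N(t)\le n$. Hence $\delta_V\le t$ and $\sigma/\sqrt n\le t$, so that $\mathbb E\|\hat\beta-\beta\|^2\lesssim t^2$. Regard the residuals $R$ as a periodic function on $L$, and for $z\in L$ define

$$\tilde g(z)=\frac1{N(t)}\sum_{b\in L\cap B_t}\ \sum_{l=1}^\gamma(-1)^{l+1}\binom\gamma lR(z+lb).$$

With $g$ in place of $R$, the inner sum equals $g(z)\pm\Delta_b^\gamma g(z)=g(z)+O(t)$. For fixed $l$, the points $z+lb$ are distinct modulo $\mathbb Z^q$. So the errors contribute a variance of at most $C\sigma^2/N(t)\le Ct^2$. Thus $\mathbb E|\tilde g(z)-g(z)|^2\lesssim t^2$.

The set of admissible $g$ is convex and symmetric. With $C$ as in Lemma 2.5, the minimax theorem gives

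$$\min_{\|w\|_1\le C}\sup_g\Big(g(x)-\sum_{\mathbf i}w_{\mathbf i}g(U_{\mathbf i})\Big)=\sup_g\Big(g(x)-C\max_L|g|\Big)\le Ce_V(x).$$

For the minimizing weights, $\sum_{\mathbf i}w_{\mathbf i}\tilde g(U_{\mathbf i})$ estimates $g(x)$ at the rate $\tau_V+e_V(x)$. This rate is at most $r_n+\kappa_V$. Subtracting the estimator $\hat a$ from the proof of Theorem 2.4 gives the upper bound for $f(x)$.

2. *Lower bound for $g(x)$.* For $t=\tau_V/2$, we have $\sum_{\mathbf i}\Phi_{x,t}(U_{\mathbf i})^2\lesssim t^2N(t)<\sigma^2$. Testing $c\Phi_{x,t}$ against zero gives the lower bound $\tau_V$ for both $g(x)$ and $f(x)$.

Next, let $k$ attain $e_V(x)$, and put $t=1/[k]_V$. The admissible functions $ct(\cos(2\pi k\cdot u)-1)$ and $ct\sin(2\pi k\cdot u)$ vanish on $L$. One of them has absolute value at least $ct\langle k\cdot x\rangle=ce_V(x)$ at $x$.

3. *Lower bound for $f(x)$.* Let $k$ attain $\kappa_V$. Take $f(u)=c\kappa_V\cos(2\pi k\cdot(u-x))$ and $a=-c\kappa_V\cos(2\pi k\cdot x)$. Then $g$ vanishes on $L$, while $f(x)=c\kappa_V$. Hence $\mathcal R_n(f(x))\gtrsim\tau_V+\kappa_V$.

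Finally, put $t=2(\tau_V+\kappa_V)$. By (T1), the $\|\cdot\|_t$-Voronoi cells of the points of $L\cap B_t$ lie in $CB_t$. So $\sigma^2\le t^2N(t)\lesssim nt^{2+1/s}$, which means $t\gtrsim r_n$. □

To make the rates explicit, consider two levels of smoothness:

$$\alpha_1=\dots=\alpha_d=\alpha\ >\ \nu=\alpha_{d+1}=\dots=\alpha_q,\qquad1\le d<q. \tag{2.6}$$

Let $F=\operatorname{span}(v_1,\dots,v_d)$, and let $k_F$ be the orthogonal projection of $k$ on $F$. Two classical Diophantine exponents of $F$ are

$$\omega=\sup\{w:\ \|k_F\|\le\|k\|^{-w}\text{ for infinitely many }k\in\mathbb Z^q\},$$

$$\hat\omega=\sup\{w:\ \text{for all large }Q,\text{ some }b\in\mathbb Z^q\setminus0\text{ has }\|b\|\le Q,\ \operatorname{dist}(b,F)\le Q^{-w}\}.$$

We call $\liminf_m(-\log\mathcal R_n/\log n)$ the *exponent* of a risk $\mathcal R_n$. Infinite values of $\omega$ and $\hat\omega$ are handled by taking limits.

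**Corollary 2.7.** *Let $\sigma$ and the frames be fixed, and allow constants to depend on them.*

1. *Assume (2.6), with a known frame. The exponents of $\mathcal R_n(f)$ and $\mathcal R_n(\beta)$ are, respectively,*
$$\min\Big\{\frac s{2s+1},\ \frac{1+\omega}{q(1/\alpha+\omega/\nu)}\Big\}\qquad\text{and}\qquad\min\Big\{\frac12,\ \frac{1+\hat\omega}{q(1/\nu+\hat\omega/\alpha)}\Big\}.$$
2. *Assume (2.6). If $\mathcal V$ contains two frames with $F\cap F'=\{0\}$, then $\mathcal R_n(f)\asymp r_n+n^{-\nu/q}$.*
3. *For arbitrary $(\alpha_j)$ and almost every known frame, $\mathcal R_n(f)\asymp r_n$ and $\mathcal R_n(\beta)=n^{-\min(1/2,s)+o(1)}$.*

*Proof.* 1. For $k\in\mathbb Z^q\setminus0$, we have $[mk]_V\asymp\max\{(m\|k_F\|)^\alpha,(m\|k\|)^\nu\}$. For $w>0$, put $Q=m^{(\alpha-\nu)/(\alpha w+\nu)}$. Then

$$\kappa_V\gtrsim m^{-(1+w)/(1/\alpha+w/\nu)}$$

is equivalent, up to constants, to the existence of $k\ne0$ with $\|k\|\lesssim Q$ and $\|k_F\|\lesssim Q^{-w}$. This holds for infinitely many $m$ if $w<\omega$, and for only finitely many if $w>\omega$.

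Similarly, $[b/m]_V\asymp\max\{(\|b\|/m)^\alpha,(\operatorname{dist}(b,F)/m)^\nu\}$ for $\|b\|\le m$. With $Q=m^{(\alpha-\nu)/(\alpha+\nu w)}$, the bound

$$\delta_V\lesssim m^{-(1+w)/(1/\nu+w/\alpha)}$$

is equivalent to the existence of an integer vector $b\ne0$ with $\|b\|\lesssim Q$ and $\operatorname{dist}(b,F)\lesssim Q^{-w}$. This holds for all large $m$ if $w<\hat\omega$, and fails infinitely often if $w>\hat\omega$.

For infinite exponents, use also $\kappa_V\lesssim m^{-\nu}$ and $\delta_V\gtrsim m^{-\alpha}$. Now apply Theorems 2.3 and 2.4.

2. Since $F^\perp+F'^\perp=\mathbb R^q$, we can write $(m,0,\dots,0)=\xi+\xi'$ with $\xi\perp F$, $\xi'\perp F'$, and both of length $O(m)$. Hence $\kappa_{\mathcal V}\gtrsim m^{-\nu}$. The reverse bound always holds.

3. Let $V$ have the Haar distribution. The probability $P(y\in B_t(V))$ is a nonincreasing function of $\|y\|$, with integral $2^qt^{1/s}$. A centered ball of radius $\rho$ contains at most $(3\rho)^q$ nonzero integer points. Summing over each lattice and comparing with the integral gives

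$$P(\delta_V\le t)\le Cnt^{1/s},\qquad P(\kappa_V\ge t)\le Ct^{-1/s}/n.$$

Apply the Borel–Cantelli lemma along $m=2^l$. Both quantities are nonincreasing in $m$, so almost surely $\delta_V\ge n^{-s-o(1)}$ and $\kappa_V\le n^{-s+o(1)}$. Combine this with (2.1) and Theorems 2.3 and 2.4. □

**Remark 2.8.** Under (2.6) and with fixed $\sigma$, some orientation makes $\mathcal R_n(f)$ polynomially larger than $r_n$ exactly when $d(1/\nu-1/\alpha)>2$. With decreasing noise, this occurs for every nonconstant vector $(\alpha_j)$. Indeed, if the roughest axis is parallel to an integer vector, then $\kappa_V\asymp n^{-\min\alpha_j/q}$. This dominates $r_n$ when $\sigma=n^{-\theta}$ with $\theta$ close to $s$. If all $\alpha_j$ equal $\alpha$ and $\sigma$ is fixed, then $\kappa_{\mathcal V}\lesssim n^{-\alpha/q}$, and we recover the rate of Levine (2015).

**Remark 2.9.** In the example of Section 1, $s=1/5$. For the diagonal, $\delta_V\asymp m^{-1}$ and $\kappa_V\asymp m^{-1/4}$. Moreover, $N(t)\asymp mt$ for $m^{-1}\le t\le cm^{-1/4}$, so $\tau_V\asymp m^{-1/3}$. For the slope $\sqrt2$, the bounds $\|k\|\,\|k_F\|\gtrsim1$ and $\|b\|\operatorname{dist}(b,F)\gtrsim1$ give $\kappa_V\lesssim n^{-1/5}\asymp\delta_V$. Then $\tau_V\asymp r_n$, since $r_n\lesssim\tau_V+\kappa_V$. This yields the table. It also shows that the identifiability condition is not harmless: in the diagonal case, $a+f$ is estimable at a node at the rate $n^{-1/6}$, but $f$ only at the rate $n^{-1/8}$.

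## 3. Optimal rates for the random design

Now let $(X_i,U_i)$, $i=1,\dots,n$, be i.i.d. in $[-1,1]^p\times[0,1]^q$, with an unknown law. Assume that the density of $U_i$ lies between $\lambda$ and $1/\lambda$, and that $\mathbb E\operatorname{Cov}(X_i\mid U_i)\ge\lambda I_p$. The errors are i.i.d. Gaussian and independent of the design, with fixed $\sigma$, on which constants may now depend. The parameter set is unchanged. The following benchmark is proved by standard methods. It confirms that the losses in Theorem 2.4 are caused by the grid.

**Theorem 3.10.** *For every set $\mathcal V$ of frames, $\mathcal R_n(f)\asymp n^{-s/(2s+1)}$. At every point $x$, both $\mathcal R_n(f(x))$ and $\mathcal R_n(g(x))$ are at least of this order.*

*Proof.* 1. *Lower bounds.* Part 3 of the proof of Theorem 2.4 applies to any design. At a point, test $c\Phi_{x,r_n}$ against zero. The Kullback–Leibler divergence is at most $Cnr_n^{2+1/s}/\sigma^2=C$.

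2. *Upper bound.* Let $\mu_0=X'\beta+g(U)$ be the true regression function. Take an $r_n$-net $\mathcal N$ of admissible regression functions with $\log|\mathcal N|\lesssim r_n^{-1/s}$, and let $\hat\mu=X'\hat\beta+\hat g(U)$ be the least squares estimator over it. Write $\|\cdot\|_P$ for the $L_2$ norm under the design law, and put $Z_i(\mu)=(Y_i-\mu)^2-(Y_i-\mu_0)^2$. Since the functions are uniformly bounded,

$$\mathbb E\,e^{-Z_i(\mu)/(4\sigma^2)}=\mathbb E\,e^{-(\mu-\mu_0)^2/(8\sigma^2)}\le e^{-c\|\mu-\mu_0\|_P^2}.$$

Multiply over $i$, sum over $\mathcal N$, and apply Jensen's inequality. This gives

$$cn\,\mathbb E\|\hat\mu-\mu_0\|_P^2\le\log|\mathcal N|+\frac1{4\sigma^2}\,\mathbb E\sum_iZ_i(\hat\mu)\le\log|\mathcal N|+\frac{nr_n^2}{4\sigma^2}\lesssim nr_n^2.$$

Conditioning on $U$ shows that $\|\hat\mu-\mu_0\|_P^2\ge\lambda\|\hat\beta-\beta\|^2$. Since $X$ is bounded and the density of $U$ is bounded below,
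$$\|\hat f-f\|_2\le\|\hat g-g\|_2\lesssim\|\hat\mu-\mu_0\|_P.$$
This proves the upper bound. □

## References

Abramovich, F. and Lahav, T. (2015). Sparse additive regression on a regular lattice. *Journal of the Royal Statistical Society B*, **77**, 443–459.

Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probability Theory and Related Fields*, **113**, 301–413.

Brown, L.D., Levine, M. and Wang, L. (2014). A semiparametric multivariate partially linear model: a difference approach. Technical Report 14-01, Department of Statistics, Purdue University.

Byrenheid, G., Kämmerer, L., Ullrich, T. and Volkmer, T. (2017). Tight error bounds for rank-1 lattice sampling in spaces of hybrid mixed smoothness. *Numerische Mathematik*, **136**, 993–1034.

Cai, T.T., Levine, M. and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. *Journal of Multivariate Analysis*, **100**, 126–136.

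Goldenshluger, A. and Lepski, O. (2009). Structural adaptation via $L_p$-norm oracle inequalities. *Probability Theory and Related Fields*, **143**, 41–71.

Hall, P. and Raimondo, M. (1997). Approximating a line thrown at random onto a grid. *Annals of Applied Probability*, **7**, 648–665.

Håstad, J. (1988). Dual vectors and lower bounds for the nearest lattice point problem. *Combinatorica*, **8**, 75–81.

Heo, J. and Jeong, S. (2026). RoBART: Bayesian additive regression trees with tree-specific rotations. arXiv:2610.10214.

Johnstone, I.M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Annals of Statistics*, **32**, 1781–1804.

Lepski, O.V. and Rebelles, G. (2020). Structural adaptation in the density model. arXiv:2002.10850.

Levine, M. (2015). Minimax rate of convergence for an estimator of the functional component in a semiparametric multivariate partially linear model. *Journal of Multivariate Analysis*, **140**, 283–290.

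Serdyukova, N. (2026). Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, L., Brown, L.D. and Cai, T.T. (2011). A difference based approach to the semiparametric partial linear model. *Electronic Journal of Statistics*, **5**, 619–641.
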